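# A Third-Moment Law for the Persistence of the Continuous-Time A-SIYS Epidemic under Strict Isolation and Slow Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how long the A-SIYS epidemic of Hota and Gupta survives above its threshold, where the spectral bound on the decay ratio gives no information. We consider the continuous-time model with pairwise contacts, finitely many node types, strict isolation of symptomatic nodes, and a common recovery rate $\delta$ that is small relative to the rate of symptom onset. This is also the classical SIR epidemic with replacement of individuals. The mean extinction time is exponential in the number $n$ of nodes. On activity-driven networks, we show that the exponent has order $\delta^2\langle b^3\rangle$, where $\langle b^3\rangle$ is the third moment of the effective activity $b$. This holds uniformly over networks with bounded reproduction number $R$, uniformly supercritical mean activity and $b\le\delta^{-1/2}$. On every connected undirected network of types, the exponent is at most $18(R\delta)^{3/2}$. Thus, at fixed $R>1$, homogeneous mixing gives the order $\delta^2$, while a few highly active nodes give the largest possible order $\delta^{3/2}$.

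We also prove a separation in finite populations. If $\delta^{-3/2}\ll n\ll\delta^{-2}/\log(1/\delta)$, the worst-case mean extinction time is $O(n)$ under homogeneous mixing and at least $\exp(cn\delta^{3/2})$ on a network with two activity levels and the same $R$.

## I. Introduction

An epidemic in a finite closed population eventually dies out, and the time this takes measures how firmly the disease is established. For the susceptible-infected-susceptible (SIS) epidemic, the available results indicate that unequal contact rates shorten this time. Clancy [1] showed that, at a fixed reproduction number, the homogeneous population is the most persistent when either susceptibility or infectivity varies. Perturbative analyses of undirected and directed networks reach the same conclusion [2], [3].

Diseases that remove their hosts from circulation for a long time behave differently. Their prevalence oscillates, and they fade out in the troughs unless the population exceeds a critical community size [4]. For homogeneous populations, this has been studied through diffusion and WKB approximations [5]–[7]. These suggest a critical size of order $\delta^{-2}$, where $\delta$ is the ratio of the infectious period to the time spent out of circulation. Simulations and approximations indicate that spatial structure can help such diseases persist [8], [9]. Exponential survival of the related SIRS process has been proved on expanders [10]. We are not aware of rigorous results that determine how the exponent depends jointly on $\delta$ and on the contact pattern.

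Our starting point is the activity-driven adaptive SIYS (A-SIYS) epidemic of Hota and Gupta [11], which builds on [12], [13] and distinguishes asymptomatic from symptomatic nodes. They bound its decay ratio by a spectral radius, and single out the regime of strict isolation with slow recovery. Their simulations compare spectral radii larger than one with observed persistence, and they leave the analysis above the threshold open.

In this paper, we determine the persistence exponent in that regime up to constant factors. We work in continuous time, with one link per activation and equal recovery rates in the two infected states. We first bound the exponent by $18(R\delta)^{3/2}$ on all connected undirected networks with finitely many types (Section II). We then show that it has order $\delta^2\langle b^3\rangle$ on activity-driven networks with bounded $R$, supercritical mean activity and $b\le\delta^{-1/2}$ (Section III). The spectral radius depends only on the first two moments of $b$. At the same spectral radius, heterogeneity can therefore multiply the exponent by a factor of order $\delta^{-1/2}$, and this order is optimal.

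Our second contribution is a finite-population form of this separation (Section IV). Section V discusses consequences and open problems.

## II. A-SIYS Epidemic under Strict Isolation

Each of $n$ nodes is susceptible ($\mathtt S$), asymptomatic ($\mathtt X$) or symptomatic ($\mathtt Y$). The nodes are divided into finitely many types. Type $g$ has $n_g$ nodes, with $n_g/n\to f_g>0$.

**Definition 1.** Let $\delta\in(0,1/2]$ and $\nu=1-\delta$. Let $(K_{gg'})$ be a symmetric, non-negative, irreducible matrix. The states evolve as follows.

1. Each asymptomatic node of type $g'$ infects each susceptible node of type $g$ at rate $K_{gg'}/n$. The infected node becomes asymptomatic.
2. Each asymptomatic node becomes symptomatic at rate $\nu$. Symptomatic nodes have no contacts.
3. Each asymptomatic or symptomatic node becomes susceptible at rate $\delta$.

The network is *activity-driven* if $K_{gg'}=b_g+b_{g'}$ with $b_g>0$. □

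The condition $\nu+\delta=1$ fixes the unit of time. The activity-driven case arises when a node of type $g$ activates at rate $a_g$, chooses one node uniformly, and each link transmits with probability $\beta_x$. The effective activity is then $b_g=\beta_xa_g$. This is the continuous-time form of the model in [11] with $m_i=1$, $\chi_i=\pi_i=0$ and $\delta_x=\delta_y=\delta$.

**Remark 1.** Read $\mathtt Y$ as "immune" and step 3 as replacement by a newborn. Definition 1 is then the multi-type SIR epidemic with demography in a population of constant size. □

We write $\langle v\rangle=\sum_gf_gv_g$ and $(Kx)_g=\sum_{g'}K_{gg'}f_{g'}x_{g'}$. Operations on vectors are entrywise. The operator $K$ is self-adjoint for the norm $\|v\|=\langle v^2\rangle^{1/2}$, and its spectral radius $R$ is the reproduction number. We assume $R>1$ throughout. In the activity-driven case [12],
$$R=\langle b\rangle+\sqrt{\langle b^2\rangle}.$$
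The continuous-time analogue of the linear bound in [11] grows at rate $R-1+o(1)$.

Let $\tau$ be the first time at which no node is asymptomatic. No infections occur after $\tau$. With maxima taken over initial states, define
$$T_n=\max\mathbb E\tau,\qquad \zeta_n=-\lim_{t\to\infty}\frac1t\log\max\mathbb P(\tau>t).$$
The decay ratio of the infection probabilities per unit time is $\exp(-\min(\delta,\zeta_n))$. Starting from a quasi-stationary distribution with exit rate $\zeta_n$ shows that $1/\zeta_n\le T_n$. Hence both quantities are described by the *persistence exponents*
$$\mathcal E_-=\liminf_{n\to\infty}\frac1n\log\frac1{\zeta_n}\ \le\ \mathcal E_+=\limsup_{n\to\infty}\frac1n\log T_n .$$
We denote the generator of the Markov chain by $\mathcal L$.

### A. State Evolution and Mean-Field Approximation

Let $s_g$ and $x_g$ be the susceptible and asymptomatic fractions within type $g$. Suppose that the rate $\nu$ is replaced by $\nu+\eta(t)$. By the law of large numbers for density-dependent chains [14, Ch. 11], these fractions converge on bounded time intervals to the solution of
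$$\dot s=\delta(1-s)-s\,Kx,\qquad \dot x=s\,Kx-(1+\eta)x. \tag{1}$$

For $\eta=0$, this is the multigroup SIR model. Guo, Li and Shuai [15] proved that, for irreducible $K$ and $R>1$, it has a unique positive equilibrium $(s^*,x^*)$, which attracts the interior of the state space. By irreducibility, every solution with $x(0)\ne0$ enters the interior. Note that
$$x^*=s^*Kx^*=\delta(1-s^*)\le\delta. \tag{2}$$

Our upper bounds use the standard change of measure from large deviation theory [16].

**Lemma 1.** Let $\eta\ge-\nu/2$ be piecewise continuous on $[0,T]$, and let $(s,x)$ solve (1) from $(s^*,x^*)$. Then
$$\mathcal E_+\le 2\int_0^T\langle x\rangle\,\eta^2\,dt+\langle Kx(T)\rangle .$$

*Proof.* Call the right side $J$ and fix $\epsilon>0$. An asymptomatic node of type $g$ attempts infections at total rate $d_g=(K\mathbf 1)_g+o(1)$. It leaves $\mathtt X$ before its first attempt and before time $n$ with probability at least $(1-e^{-n})/(1+d_g)$, independently of the other nodes. Hence, from any state $(s,x)$,
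$$\mathbb P(\tau\le n)\ge\exp(-n\langle Kx\rangle-o(n)). \tag{3}$$

Now start from states that converge to $(s^*,x^*)$, and use the rate $\nu+\eta(t)$. The modified chain follows (1). Under its law, its log-likelihood ratio with respect to the original chain, divided by $n$, converges in probability to
$$\int_0^T\langle x\rangle\big((\nu+\eta)\log(1+\eta/\nu)-\eta\big)\,dt\le2\int_0^T\langle x\rangle\eta^2dt .$$
Together with (3), this gives a neighborhood $\mathcal N$ of $(s^*,x^*)$ from which $\mathbb P(\tau\le T+n)\ge e^{-n(J+\epsilon)}$ for all large $n$. By (3), the same bound holds from states with $\langle Kx\rangle\le\epsilon/2$.

The states with $\langle Kx\rangle\ge\epsilon/2$ form a compact set, each point of which is attracted to $(s^*,x^*)$. By a finite covering and the law of large numbers, the chain reaches $\mathcal N$ from this set within a fixed time $T'$ with probability at least $1/2$. The Markov property gives $T_n\le2(T'+T+n)e^{n(J+\epsilon)}$. ∎

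### B. A Bound for All Undirected Networks

**Theorem 1.** Every network in Definition 1 with $R>1$ satisfies $\mathcal E_+\le18(R\delta)^{3/2}$. □

*Proof.* Start (1) at $(s^*,x^*)$. Then $s(t)\le s^*+\delta t$. Put $N=\langle x^2/(s^*+\delta t)\rangle$ and write
$$x=\sqrt{s^*}\,x^{(1)}+\sqrt{\delta t}\,x^{(2)},\qquad x^{(1)}=\frac{\sqrt{s^*}\,x}{s^*+\delta t},\quad x^{(2)}=\frac{\sqrt{\delta t}\,x}{s^*+\delta t}.$$
Then $\|x^{(1)}\|^2+\|x^{(2)}\|^2=N$. The self-adjoint operator $\sqrt{s^*}K\sqrt{s^*}$ has non-negative entries and fixes the positive vector $x^*/\sqrt{s^*}$. Its norm is therefore $1$, and
$$\langle xKx\rangle\le\|x^{(1)}\|^2+2R\sqrt{\delta t}\,\|x^{(1)}\|\|x^{(2)}\|+R\delta t\|x^{(2)}\|^2\le(1+R^2\delta t)N .$$
Consequently,
$$\dot N\le2\langle xKx\rangle-2(1+\eta)N\le2(R^2\delta t-\eta)N.$$

Let $\sigma=R\sqrt\delta\,t$ and choose $\eta=R\sqrt\delta(1+\sigma)$. By (2), $N(0)=\langle x^*Kx^*\rangle\le R\delta^2$. Hence
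$$\langle x\rangle\le\sqrt{(1+\delta t)N}\le\sqrt R\,\delta\,(1+\sigma)^{1/2}e^{-\sigma}.$$
Lemma 1 with $T\to\infty$ gives
$$\mathcal E_+\le2(R\delta)^{3/2}\int_0^\infty(1+\sigma)^{5/2}e^{-\sigma}d\sigma.$$
The integral is at most $\sqrt{5\cdot16}<9$ by the Cauchy–Schwarz inequality. ∎

## III. Persistence on Activity-Driven Networks

We now state the main result.

**Theorem 2.** Let $1<R_1\le R_2$. There exist $c,C,\delta_0>0$, depending only on $R_1$ and $R_2$, with the following property. If $\delta\le\delta_0$ and an activity-driven network satisfies
$$2\langle b\rangle\ge R_1,\qquad R\le R_2,\qquad\max_gb_g\le\delta^{-1/2}, \tag{4}$$
then
$$c\,\delta^2\langle b^3\rangle\le\mathcal E_-\le\mathcal E_+\le C\,\delta^2\langle b^3\rangle .$$
□

The first condition in (4) says that the homogeneous network with the same mean activity is above the threshold. The constants do not depend on the number or the sizes of the types.

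Informally, the prevalence has order $\delta$ and oscillates with frequency of order $\sqrt\delta$. The oscillations are damped at a rate $\Gamma$ of order $\delta\langle b^3\rangle$, and overcoming this damping costs an exponent of order $\delta\Gamma$.

The proof occupies the next three subsections. In them, $\delta$ is small, and $c$, $C$ and the constants in $O(\cdot)$ and $\asymp$ depend only on $R_1,R_2$.

### A. Normalized Dynamics

Let $X^*=\langle x^*\rangle$, $\Theta^*=\langle bx^*\rangle$ and $\phi=Kx^*=bX^*+\Theta^*$. By (2),
$$X^*=\langle s^*b\rangle X^*+\langle s^*\rangle\Theta^*,\qquad\Theta^*=\langle s^*b^2\rangle X^*+\langle s^*b\rangle\Theta^* .$$
Hence $1=\langle s^*b\rangle+\sqrt{\langle s^*\rangle\langle s^*b^2\rangle}\ge2\langle s^*b\rangle$. It follows that
$$\Theta^*=\delta\langle b(1-s^*)\rangle\ge\delta(R_1-1)/2,\qquad \Theta^*\le2R_2^2X^*,\qquad X^*\le\delta .$$
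Thus $X^*\asymp\Theta^*\asymp\delta$ and $\phi_g\asymp\delta(1+b_g)$. Also, $x_g^*=\delta\phi_g/(\delta+\phi_g)\asymp\delta$.

Define
$$p_g=\frac{f_gx_g^*\phi_g}{2X^*\Theta^*}\asymp f_g(1+b_g),\qquad h_g=\frac{b_gX^*-\Theta^*}{\phi_g}\in[-1,1],$$
and write $[v]=\sum_gp_gv_g$. Then $[1]=1$ and $[h]=0$. Put $\gamma=[h^2]$ and $\Gamma=[\phi^2]/\delta$. By (4),
$$[\phi]\asymp\delta,\qquad\Gamma\asymp\delta\langle b^3\rangle,\qquad c\delta\le\phi_g\le C\sqrt\delta,\qquad c\delta\le\Gamma\le C\sqrt\delta. \tag{5}$$
We must show that $\mathcal E_\pm\asymp\delta\Gamma$.

Introduce the variables
$$z=s/s^*-1,\qquad\xi=x/x^*,\qquad u=[\xi],\qquad w=[h\xi],\qquad U=u-hw .$$
Since $u-w=\langle x\rangle/X^*$ and $u+w=\langle bx\rangle/\Theta^*$, we have $Kx=\phi U$. Equation (1) gives $\dot\xi=U(1+z)-(1+\eta)\xi$, and hence the closed system
$$\begin{aligned}\dot u&=[Uz]-\eta u,\\ \dot w&=-(1+\gamma+\eta)w+[hUz],\\ \dot z&=\phi(1-U)-(\phi U+\delta)z .\end{aligned} \tag{6}$$

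### B. Proof of the Lower Bound

In this subsection $\eta=0$. We start from a Volterra-type energy, truncated so that large deviations within small types do no harm. We then add cross terms, as in hypocoercivity arguments [17].

Let $v=u-1$, $\hat z=\min(z,1)$, $\check z=z-\hat z$ and $G(z)=\hat z^2/2+\check z$. Thus $G'(z)=\hat z$. Define
$$V=u-1-\log u+\frac{w^2}2+[G(z)/\phi],$$
with $V=\infty$ when $u=0$. Fix $r\in(0,1)$ so small that $|v|,|w|\le1/200$ on the compact set $\Omega=\{V\le r\}$. We also use
$$Z_1=\frac{[\phi z]}\delta,\qquad Z_2=\frac{\Gamma[z]}\delta,\qquad\Xi=\frac{[\phi\xi]}\delta,$$
$$D=[z\hat z],\qquad Q=D+w^2,\qquad L=\frac{\Gamma[z]^2}\delta,\qquad\Delta=Q+\Gamma v^2+L .$$

**Lemma 2.** There are constants $\kappa>0$ and $\Xi_0\ge1$ such that $W_0=V+\kappa vZ_1-\kappa^{3/2}vZ_2$ satisfies, on $\Omega$,
$$V/2\le W_0\le2V,\qquad\dot W_0\le-c\Delta,\qquad\dot\Xi\le\Xi_0/2-\Xi .$$
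Moreover, $E=|v|+|w|+|Z_1|+|Z_2|$ satisfies $E\le C$ and $\Gamma E^2\le C\Delta$ on $\Omega$. □

*Proof.* Since $z\hat z=\hat z^2+\check z$, equation (6) gives
$$\dot V=w[h\hat z(u^{-1}+U)]-(1+\gamma)w^2-[U\hat z^2]+[\check zU(wh-u^{-1})]-\delta[z\hat z/\phi].$$
The first term is at most $2.03|w|\sqrt{\gamma[\hat z^2]}\le\frac32\gamma w^2+0.69[\hat z^2]$. Since $\gamma\le1$ and $U\ge0.99$, we obtain $\dot V\le-Q/4$.

Apply the Cauchy–Schwarz inequality to the part $\hat z$ of $z$, and the bound $\phi_g\le C\sqrt\delta$ to the part $\check z$. With (5), this yields
$$D\le[|z|]\le C\sqrt{\delta V},\qquad[\phi|z|]\le C\delta\sqrt V,\qquad[\phi|z|]\le C\sqrt\delta\,(\sqrt{\Gamma D}+D). \tag{7}$$
Thus $E\le C\sqrt V$, which gives $V/2\le W_0\le2V$ for small $\kappa$. Furthermore,
$$\Gamma Z_1^2\le C\Gamma(\Gamma D+D^2)/\delta\le CD,\qquad \Gamma Z_2^2=\Gamma^2L/\delta\le CL.$$
Hence $\Gamma E^2\le C\Delta$.

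From (5)–(7),
$$\begin{aligned}\dot v&=u[z]+O(\sqrt\delta|w|)=O(\sqrt\delta),\\ \dot Z_1&=-\Gamma v+O(\Gamma|w|+\sqrt{\Gamma D}+D),\\ \dot Z_2&=O(\Gamma|v|+\Gamma|w|+\sqrt{\Gamma D}+D).\end{aligned}$$
Using the last bound of (7) for $Z_1$, and Young's inequality, we find
$$\frac d{dt}(vZ_1)\le-\frac{\Gamma v^2}2+CQ+C\sqrt{LQ},\qquad-\frac d{dt}(vZ_2)\le-\frac L2+C\Gamma v^2+CQ .$$
Since $\kappa C\sqrt{LQ}\le\kappa^{3/2}L/4+C^2\kappa^{1/2}Q$, a small $\kappa$ gives $\dot W_0\le-c\Delta$.

Finally, $\dot\Xi=[\phi U(1+z)]/\delta-\Xi$, and the first term is bounded by (5) and (7). ∎

The next lemma turns an exponential drift inequality into a bound on $\zeta_n$.

**Lemma 3.** Let $W\ge V/2$ on $\Omega$, and let $n\theta r\ge8$. Suppose that no transition leads from $\{V\le r/2\}$ out of $\Omega$, and that some state of the chain in $\Omega$ has $W\le r/8$. If
$$\mathcal Le^{n\theta W}\le n\theta e^{n\theta r/8}\,\mathbf 1\{W\le r/8\}\quad\text{on }\{V\le r/2\}, \tag{8}$$
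then $\zeta_n\le2n\theta e^{-n\theta r/8}$. □

*Proof.* Let $F=(e^{n\theta r/4}-e^{n\theta W})_+$ on $\Omega$, and let $F=0$ elsewhere. Where $F=0$, we have $\mathcal LF\ge0$. Where $F>0$, we have $V<r/2$, so $\mathcal LF\ge-\mathcal Le^{n\theta W}$. Also, $F\ge e^{n\theta r/4}/2$ at the states of $\Omega$ with $W\le r/8$.

Hence $\mathcal LF\ge-\zeta F$ everywhere, with $\zeta=2n\theta e^{-n\theta r/8}$. The function $F$ is non-zero and vanishes when $x=0$. Starting the chain at a maximizer of $F$ therefore gives $\mathbb P(\tau>t)\ge e^{-\zeta t}$. ∎

Let $W=W_0+\Gamma\psi(\Xi)$, where $\psi\ge0$ is continuously differentiable and $0\le\psi'\le1$. Index the transitions by $j$, and let $g=g(j)$ be the type of the node involved. As $n\to\infty$, transition $j$ has rate $n(r_j+o(1))$ and changes $W$ by $(d_j+o(1))/n$, uniformly on $\Omega$. Thus $\dot W=\sum_jr_jd_j$.

To leading order, a transition changes $\xi_g$ by at most $1/(nf_gx_g^*)$ and $z_g$ by at most $\phi_g/(nf_gx_g^*)$. By (5),
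$$|\partial W/\partial\xi_g|\le Cp_g(E+\psi'),\qquad\phi_g|\partial W/\partial z_g|\le Cp_g(|\hat z_g|+|v|).$$
Therefore
$$|d_j|\le C\phi_g\delta^{-2}(E+\psi'+|\hat z_g|), \tag{9}$$
and the term $|\hat z_g|$ is absent for transitions $\mathtt X\to\mathtt Y$.

The rates $r_j$ are at most $Cf_g\delta(1+z_g)$ for infection, $f_g\delta$ for recovery, and $f_g\delta\xi_g$ for $\mathtt X\to\mathtt Y$. Since $f_g\phi_g\asymp\delta p_g$, (7) gives
$$\sum_jr_j\phi_{g(j)}^2\le C\delta^2[\phi(2+z+\xi)]\le C\delta^3(1+\Xi). \tag{10}$$
Using also $(2+z)\hat z^2\le3z\hat z$ and $\Gamma\phi_g\le C\delta$, we obtain
$$\delta\Gamma|d_j|\le C,\qquad\delta\Gamma\sum_jr_jd_j^2\le C\Gamma(1+\Xi)(E+\psi')^2+CD. \tag{11}$$

Now choose $\psi$ convex, with $\psi=0$ on $[0,\Xi_0]$ and $\psi'=1$ on $[2\Xi_0,\infty)$. Put $\Delta_1=\Delta+\Gamma\Xi\psi'(\Xi)$. Lemma 2 gives $\dot W\le-c\Delta_1$.

The right side of the second bound in (11) is at most $C\Delta_1$. For $\Xi\ge2\Xi_0$, this follows from $E\le C$ and $\psi'=1$. For $\Xi<2\Xi_0$, it follows from $\Gamma E^2\le C\Delta$ and $\psi'^2\le\Xi\psi'$. Taking $\theta=c_0\delta\Gamma$ with a small constant $c_0$, we get
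$$\sum_jr_j(e^{\theta d_j}-1)\le\theta\dot W+\theta^2\sum_jr_jd_j^2\le-c\,\theta\Delta_1 .$$
Hence $\mathcal Le^{n\theta W}\le ne^{n\theta W}(-c\theta\Delta_1+o(1))$ on $\Omega$.

The continuous function $\Delta_1$ vanishes only where $W=0$. It is therefore bounded away from zero on $\Omega\cap\{W\ge r/8\}$, and (8) holds for large $n$. The other hypotheses of Lemma 3 hold because the jumps tend to zero and $W(s^*,x^*)=0$. We conclude that $\mathcal E_-\ge\theta r/8\ge c\delta\Gamma$.

### C. Proof of the Upper Bound

We drive the epidemic to extinction along a slowly widening spiral. Paths of this shape appear in the formal analyses of the homogeneous model [5], [7]. We first construct the spiral for a planar oscillator. From here on, primes denote derivatives in a time variable $\sigma$.

**Lemma 4.** There are absolute constants $\mu_0,C>0$ with the following property. For $0<\mu\le\mu_0$, there exist a piecewise continuous function $P\ge0$ and a non-decreasing function $M\ge1$ such that the solution of
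$$u'=u(q-P),\qquad q'=1-u,\qquad u(0)=1,\quad q(0)=0$$
satisfies:

1. $|q|\le M$ and $u+\big|\int_0^\sigma q\big|+\int_0^\sigma uP\le CM^2$ at all times $\sigma$;
2. $\int_0^\infty uP^2\le C\mu$ and $\int_0^\infty uM^4\le C/\mu$;
3. for each $\epsilon\in(0,1)$, there is a time at which $u\le\epsilon$ and $M\le C\log(1/(\mu\epsilon))$. □

*Proof.* The energy $H=u-1-\log u+q^2/2$ satisfies $H'=Pq'$. Let $A_*=\sqrt{2\log(1/\mu)}$, and choose $\mu_0$ so that $\mu(2+A_*)^9\le1$ for $\mu\le\mu_0$.

*Construction.* First use $P=\mu$ and $M=2$ until $u$ returns to $1$. At that moment, $q=A_1:=2\mu$.

Cycle $j$ starts at $(u,q)=(1,A_j)$, and we put $M=2+A_j$ during it. If $A_j<A_*$, use $P=P_j:=\mu(1+A_j)^9$ while $u<1$ and $|q|\le A_j/2$, and use $P=0$ otherwise. The cycle ends at $(1,A_{j+1})$, where $A_{j+1}^2=A_j^2+2P_jA_j$. Since $P_j\le\min(1,CA_j)$,
$$cP_j\le A_{j+1}-A_j\le P_j\le1. \tag{12}$$

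Let $J$ be the first index with $A_J\ge A_*$. In cycle $J$, use $P=0$ until the time $\sigma_1$ at which $q=0$ and $u<1$. Then $u(\sigma_1)\le e^{-A_J^2/2}\le\mu$. After $\sigma_1$, use $P=1+q$ and $M=2+A_J+\sigma-\sigma_1$. Thus
$$u=u(\sigma_1)e^{-(\sigma-\sigma_1)},\qquad0\le q\le\sigma-\sigma_1\qquad(\sigma\ge\sigma_1). \tag{13}$$
This proves item 3.

*Estimates.* We have $|1-u|\ge c\min(1,\sqrt{u-1-\log u})$, so
$$d\sigma\le C\big(1+(2H-q^2)^{-1/2}\big)|dq|.$$
Since $\int_{-A}^A(A^2-q^2)^{-1/2}dq=\pi$, cycle $j$ lasts at most $C(1+A_j)$. The initial stage, in which $2H-q^2=\mu^2-(q-\mu)^2$, lasts at most $C$.

The energy bound and (13) give $|q|\le M$ and $u+|\log u|\le CM^2$. By (12) and (13), $\int_0^\sigma P\le CM^2$. Item 1 follows, because $\int_0^\sigma q=\log u+\int_0^\sigma P$ and $P=0$ whenever $u>1$.

By (12),
$$\int_0^{\sigma_1}M^6\le C\sum_{j\le J}(1+A_j)^7\le\frac C\mu\sum_{j<J}\frac{A_{j+1}-A_j}{(1+A_j)^2}+\frac C\mu\le\frac C\mu .$$
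While $P=P_j$, we have $-\log u\ge H-q^2/2\ge3A_j^2/8$. Hence $uP^2\le C\mu^2$ on $[0,\sigma_1]$. These two bounds give item 2 on $[0,\sigma_1]$, and (13) gives it on the remaining interval. ∎

Let $\omega=\sqrt{[\phi]}$, $\lambda=\phi/\omega$ and $\sigma=\omega t$. Put $\mu=c_1\Gamma/\omega$, with a constant $c_1$ small enough that $\mu\le\mu_0$. Take $u,q,P,M$ from Lemma 4. By (5), $\mu\ge c\omega$, and
$$[\lambda]=\omega,\qquad[\lambda^2]\asymp\Gamma,\qquad\delta/\omega\le C\lambda_g,\qquad\omega\int_0^\infty u\le C. \tag{14}$$
We stop at the time given by item 3 with $\epsilon=\delta$. Up to that time, $M\le C\log(1/\delta)$, and so $\omega M\le1$.

We now choose $\eta$ so that the first component of (6) equals this $u$. In terms of $\bar w=w/u$, we have $U=u(1-h\bar w)$, and the other two equations of (6) read
$$\omega\bar w'=-(1+\gamma)\bar w+[(h-\bar w)(1-h\bar w)z], \tag{15}$$
$$z'=\lambda(q'+hu\bar w)-(\lambda U+\delta/\omega)z. \tag{16}$$
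They do not involve $\eta$. The right side of (15) equals $[(h-\bar w)(1-h\bar w)(1+z)]$. Hence the solution from $(\bar w,z)=(0,0)$ exists for all times and satisfies $|\bar w|\le1$, $z\ge-1$ and $U\ge0$. The required control is
$$\eta=[z]-\bar w[hz]-\omega(q-P). \tag{17}$$

We shall use the following fact twice. If $y'=-ky+F'$ with $k(\sigma)\ge0$ and $y(0)=F(0)=0$, then $|y(\sigma)|\le2\sup_{[0,\sigma]}|F|$. Indeed, $y-F$ relaxes toward $-F$ from the value $0$.

*First-order bounds.* Applied to (16), this fact gives $|z_g|\le2\lambda_g(M+\int_0^\sigma u|\bar w|)$. By (15),
$$|\bar w|\le4\sup_{[0,\sigma]}[|z|]\le8\omega\Big(M+\int_0^\sigma u|\bar w|\Big).$$
Gronwall's inequality and (14) yield
$$|\bar w|\le C\omega M,\qquad|z_g|\le C\lambda_gM. \tag{18}$$

*Second-order bounds.* The error $y=z-\lambda q$ satisfies
$$y'=-(\lambda U+\delta/\omega)y+\lambda hu\bar w+\lambda^2hu\bar wq-\lambda^2uq-\lambda(\delta/\omega)q .$$
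We have $\int_0^\sigma uq=\int_0^\sigma q-q^2/2=O(M^2)$. By (14) and (18), also $\int_0^\sigma u|\bar wq|\le CM^2$. Put $B(\sigma)=\sup_{\tilde\sigma\le\sigma}\big|\int_0^{\tilde\sigma}u\bar w\big|$. Then $|y_g|\le C\lambda_g^2M^2+2\lambda_gB$, and so
$$[|y|]\le C\Gamma M^2+2\omega B. \tag{19}$$

To bound $B$, use (18) to rewrite (15) as
$$(1+\gamma)\bar w=[h\lambda]q+[hy]-\omega\bar w'+O(\omega^2M^2).$$
Multiply by $u$ and integrate. The first and last terms contribute $O(\omega M^2)$. Integration by parts gives
$$\omega\Big|\int_0^\sigma u\bar w'\Big|\le\omega u|\bar w|+\omega\int_0^\sigma u(|q|+P)|\bar w|\le C\omega M^2 .$$
Since $\Gamma\int_0^\infty u\le C\Gamma/\mu\le C\omega$, (19) now gives
$$B\le C\omega M^2+2\omega\int_0^\sigma uB .$$
Hence $B\le C\omega M^2$ by Gronwall's inequality. As $\omega^2\le C\Gamma$, it follows that $[|y|]\le C\Gamma M^2$.

*The cost.* Equation (17) now reads
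$$\eta=\omega P+O(\Gamma M^2).$$
In particular, $\eta\ge-\nu/2$ for small $\delta$. Moreover, $\langle x\rangle\le2\delta u$ and $\langle Kx\rangle\le C\delta u$. Lemmas 1 and 4 give
$$\mathcal E_+\le\frac{C\delta}\omega\int_0^\infty u(\omega^2P^2+\Gamma^2M^4)\,d\sigma+C\delta^2\le\frac{C\delta}\omega\Big(\omega^2\mu+\frac{\Gamma^2}\mu\Big)+C\delta^2\le C\delta\Gamma .$$
This completes the proof of Theorem 2. ∎

### D. Consequences

Fix $R>1$ and let $\delta$ be small. The *homogeneous network* has one type, with $b=R/2$. A *two-level network* has a fraction $f_2$ of hubs, with
$$b_2=\delta^{-1/2},\qquad\frac{(R-1)^2}{32}\,\delta\le f_2\le\frac{(R-1)^2}{16}\,\delta .$$
The activity $b_1$ of the other nodes is chosen so that the reproduction number equals $R$. Since
$$\langle b\rangle+\sqrt{\langle b^2\rangle}\le2\sqrt{\langle b^2\rangle}\le2b_1+(R-1)/2,$$
such a $b_1$ exists by continuity, and it satisfies $(R+1)/4\le b_1\le R$. Thus (4) holds, and $\langle b^3\rangle\asymp\delta^{-1/2}$. Theorems 1 and 2 give the following.

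**Corollary 1.** Fix $R>1$. As $\delta\to0$, the homogeneous network has $\mathcal E_\pm\asymp\delta^2$, and two-level networks have $\mathcal E_\pm\asymp\delta^{3/2}$. The supremum of $\mathcal E_\pm$ over all networks in Definition 1 with reproduction number $R$ has order $\delta^{3/2}$. □

The spectral radius can therefore rank networks in the wrong order. For any fixed $1<R<R'$ and small $\delta$, a two-level network with reproduction number $R$ has a much larger exponent than the homogeneous network with reproduction number $R'$.

Power laws interpolate between the two orders.

**Corollary 2.** Fix $d>3$. Let $b$ take the values $1,\dots,\lfloor\delta^{-1/2}\rfloor$ with frequencies proportional to $b^{-d}$. As $\delta\to0$, the exponents $\mathcal E_\pm$ have order $\delta^{d/2}$ if $d<4$, order $\delta^2\log(1/\delta)$ if $d=4$, and order $\delta^2$ if $d>4$. □

## IV. Finite Populations

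The exponents above are defined by letting $n\to\infty$ at fixed $\delta$. We now let $n$ and $\delta$ vary together, and take $f_g=n_g/n$.

**Theorem 3.** Fix $R>1$. There are $c,C,\delta_0>0$ such that the following hold for $\delta\le\delta_0$.

1. On the homogeneous network, $T_n\le Cn$ whenever $\delta^{-1}\le n\le c\,\delta^{-2}/\log(1/\delta)$.
2. On a two-level network, $T_n\ge1/\zeta_n\ge\exp(cn\delta^{3/2})$ whenever $n\ge C\delta^{-3/2}$. □

*Proof of part 1.* Let $I$ be the number of asymptomatic nodes, and put $\ell=\sum_{i=1}^I1/i$. Here $z=Rs-1$ is bounded, $\phi=\delta(R-1)$, and $u=I/N$ with $N=n\phi/R$. For $I\ge1$,
$$\mathcal Lu=uz,\qquad\mathcal L\ell=z-\frac{1+z}{I+1},\qquad\mathcal Lz=\phi(1-u(1+z))-\delta z .$$
The variable $z$ jumps by $\pm R/n$ at total rate $O(n\delta(1+u))$.

Let $\Psi_1=u-\ell+(z^2/2-2z^3/3)/\phi$. Taylor's formula gives
$$\mathcal L\Psi_1=\frac{1+z}{I+1}+uz^2(1+2z)+O(z^2)+O\Big(\frac{1+u}n\Big).$$
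Suppose that $z>-1/2$. Since $1/n\le\delta$, there are constants $C_1,C_2$ such that
$$\begin{aligned}\mathcal L\Psi_1&\ge\frac1{2(I+1)}-C_1z^2-C\delta(1+u),\\ \mathcal L(z\ell)&=z\mathcal L\ell+\ell\mathcal Lz+O(1/n)\ge\frac{z^2}2-\frac C{(I+1)^2}-C\delta(1+u)\log n,\\ \mathcal L(-z/\phi)&\ge u/2-C_2 .\end{aligned}$$

Choose $c_2>0$ so small that $1/(4u)+c_2(u/2-C_2)\ge c_2(1+u)/4$ for all $u>0$. Put
$$\Psi=\Psi_1+2C_1z\ell-\frac{c_2z}{N\phi}.$$
For a large constant $I_0$, on the set $\{I>I_0,\ z>-1/2\}$ we have
$$\mathcal L\Psi\ge(1+u)\Big(\frac{c_2}{4N}-C\delta\log n\Big)\ge\frac{c_2}{8N},$$
by the upper bound on $n$. Since $|\Psi|\le C/\delta$, Dynkin's formula shows that the chain leaves this set in mean time at most $CN/\delta\le Cn$.

From $I\le I_0$, extinction occurs within unit time with probability bounded below. From $z\le-1/2$, put $t_0=1/(16R\delta)\le n$. Recoveries occur at rate at most $\delta n$. By Markov's inequality, $z\le-1/4$ throughout $[0,t_0]$ with probability at least $3/4$. While $z\le-1/4$, we have $\mathcal LI\le-I/4$. Extinction by time $t_0$ therefore has probability at least $3/4-ne^{-t_0/4}\ge1/2$. The Markov property gives $T_n\le Cn$.

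*Proof of part 2.* We use the notation of Section III-B. Here $p_1\asymp1$, $\phi_1\asymp\delta$ and $p_2\asymp\phi_2\asymp\Gamma\asymp\sqrt\delta$. On $\Omega$ we have $G(z_2)\le CV$, so $z_2$ is bounded. Since $p_1z_1=[z]-p_2z_2$,
$$\Gamma[G(z)/\phi]\le C\Gamma z_1^2/\delta+Cp_2z_2^2\le C(L+p_2z_2^2)\le C(L+D).$$
Hence $\Delta\ge c\Gamma V$.

Take $W=W_0+\epsilon\Gamma\Xi$ and $\theta=c_0\delta\Gamma$, where $\epsilon$ and then $c_0$ are small constants. On $\Omega$ we have $\Gamma\Xi\le C$, so $V/2\le W\le2V+C\epsilon$.

Put $\iota_g=\phi_g/(n\delta^2)\le C/(n\delta^{3/2})$. A transition of type $g$ changes each of $u,w,Z_1,Z_2,z_g$ and $p_gz_g/\phi_g$ by $O(\iota_g)$. Since $G'$ is Lipschitz and $\Xi$ is linear, it changes $W$ by $d_j/n+O(\iota_g^2)$. It changes both $V$ and $W$ by $O(\iota_g)$, and $n\theta\iota_g\le Cc_0$.

For large $n\delta^{3/2}$, we have $n\theta\ge1$. On $\{V\le r/2\}$, Lemma 2 and (10) then give
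$$\begin{aligned}e^{-n\theta W}\mathcal Le^{n\theta W}&\le n\theta\dot W+Cn^3\theta^2\sum_jr_j\iota_{g(j)}^2\\&\le n\theta\Gamma\big(-cV+\epsilon(\Xi_0/2-\Xi)+Cc_0(1+\Xi)\big)\\&\le n\theta\Gamma(-cV+\epsilon\Xi_0).\end{aligned}$$
The last expression is at most $n\theta$, and it is positive only where $W\le C\epsilon\le r/8$. This proves (8).

The remaining hypotheses of Lemma 3 hold because the $\iota_g$ are small. In particular, rounding the equilibrium counts to integers gives a state with $W\le r/8$. Hence $\zeta_n\le2n\theta e^{-n\theta r/8}\le\exp(-cn\delta^{3/2})$. ∎

**Example 1.** Let $n=\lceil\delta^{-7/4}\rceil$ and $\delta\to0$. The homogeneous network has $T_n\le Cn$. A two-level network with the same $n$, $\delta$ and $R$, and a smaller mean activity, has $T_n\ge\exp(cn^{1/7})$. Its number of hubs has order $n^{3/7}$. □

## V. Discussion and Conclusion

Under strict isolation and slow recovery, the first two moments of the activity determine whether the A-SIYS epidemic can invade. Under the conditions (4), the third moment determines the order of its persistence exponent. Highly active nodes are reinfected soon after they return to circulation. They thus supply a steady flow of infection, which damps the oscillations through which the epidemic would otherwise fade out. For containment, this means that a policy which lowers the spectral bound but stays above the threshold need not shorten the epidemic.

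Several questions remain open. Theorem 2 does not identify the leading constant, and it does not cover activities above $\delta^{-1/2}$ or networks that are supercritical only because of their hubs. In those two cases we have only the upper bound of Theorem 1. That bound uses the symmetry of the contacts, and we do not know the largest exponent on directed networks. The proofs also use continuous time, one link per activation, equal recovery rates and perfect isolation. It would be of particular interest to determine how much leakage from isolation is needed to change the orders found here.
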